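\documentclass[aps,reprint,pra,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,dsfont,braket}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dyad}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Undecidability of channel simulation with erasure probability above one half}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Which quantum channels can be built from unlimited uses of an erasure channel? The recent proofs of Hastings's erasure-simulation conjecture answer this question when the target is another erasure channel. We show that for general targets and any fixed erasure probability \(1/2<t<1\), no algorithm answers it. One cannot even distinguish channels that finitely many qubit erasure channels simulate exactly from channels that no number of them simulates to within a fixed error. For rational \(t\), simulability and equivalence to the erasure channel are undecidable already for targets of bounded dimension with algebraic entries. The main step is a rigidity theorem for codes that nearly saturate the no-cloning bound on recovery probabilities. It lets us embed the membership problem for quantum Bell correlations into erasure simulation.
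\end{abstract}

\maketitle

\noindent\textit{Introduction}. A classical channel of positive capacity, used often enough, can imitate every other classical channel. Hastings observed that quantum channels fall into infinitely many classes under the corresponding relation, and he used erasure channels to show it~\cite{Hastings}.

The erasure channel \(\cE_t\) delivers its input with probability \(p:=1-t\) and otherwise outputs a flag. For a target channel \(\cM\), let
\begin{align}
e_t(\cM):=\inf\,\big\|\mathcal D\,\cE_t^{\otimes n}\mathcal A-\cM\big\|_\diamond .
\end{align}
The infimum is over the number \(n\) of carriers, their dimension, the encoding channel \(\mathcal A\) and the decoding channel \(\mathcal D\). All systems are finite-dimensional. We say that \(\cE_t\) \emph{simulates} \(\cM\) if \(e_t(\cM)=0\), and that it does so \emph{exactly} if some code has error zero. Simulation by other channels is defined in the same way, and two channels are \emph{equivalent} if each simulates the other.

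For \(t<1/2\), the erasure channel has positive quantum capacity~\cite{BDS} and simulates everything. For \(t\geq1/2\), Hastings conjectured that it cannot simulate a better erasure channel. This was proved by Alhejji, Lordi, Baraskar, Shlosberg and Knill~\cite{Alhejji} and independently by Ahmed and Smith~\cite{AS}. Both proofs combine no-cloning with the Lov\'asz number of a Kneser graph~\cite{Lovasz}. Castro-Landolt, Ahmed and Smith then showed that the best entanglement fidelity for a \(d\)-dimensional system is \(p+t/d\) when \(1/2\le t<1\)~\cite{CAS}. Each of these results settles one task by a closed formula. The question behind them is general: which channels does \(\cE_t\) simulate, and which are equivalent to it?

In this Letter, we prove that there is no effective criterion. Call a channel rational, or algebraic, if the entries of its Choi matrix have rational, or algebraic, real and imaginary parts.

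\begin{theorem}\label{thm:main}
(a) For every \(t\in(1/2,1)\) there is an \(\varepsilon_0>0\) such that no algorithm, given a rational channel \(\cM\), distinguishes the following two cases: finitely many uses of the qubit erasure channel \(\cE_t\) simulate \(\cM\) exactly; or \(e_t(\cM)\geq\varepsilon_0\).

(b) There is a number \(D\) such that, for every rational \(t\in(1/2,1)\), it is undecidable whether \(\cE_t\) simulates a given algebraic channel with input and output dimensions at most \(D\). It is also undecidable whether such a channel is equivalent to \(\cE_t\).
\end{theorem}

The reason is that the equivalence class of \(\cE_t\) contains a copy of the set of quantum Bell correlations. Let \(P(a,b|x,y)\) be a no-signaling correlation with finitely many questions \(x,y\) and answers \(a,b\). Let \(C_{qa}\) be the closure of the set of correlations obtained by local measurements on finite-dimensional bipartite states. We measure the distance between correlations by total variation distance, maximized over \(x,y\).

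\begin{theorem}\label{thm:bell}
Let \(1/2<t<1\). For every no-signaling correlation \(P\) there is an explicit channel \(\cM_{t,P}\) that simulates \(\cE_t\), and that is simulated by \(\cE_t\) if and only if \(P\in C_{qa}\). If \(y\) takes \(k\) values, then
\begin{align}\label{eq:robust}
\dist(P,C_{qa})\leq C_t\sqrt k\;e_t(\cM_{t,P})^{c}.
\end{align}
\end{theorem}

Here and below, \(C_t\) denotes a constant that depends only on \(t\), and \(c>0\) denotes an absolute constant. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:bell} and two known results on \(C_{qa}\)~\cite{NZ,FMS}, which build on \(\mathrm{MIP}^*=\mathrm{RE}\)~\cite{MIP} and on work of Slofstra~\cite{Slofstra}. The difficulty is that a simulation has a single receiver, asks no questions, and may use arbitrarily many carriers. We must extract from it two separated parties who can each choose a measurement. We do so by analyzing near-equality in the bound of Refs.~\cite{Alhejji,AS}.

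Undecidability in quantum information theory was studied in Refs.~\cite{WCP,BMZ}. A recent preprint shows that quantum capacity is uncomputable and discusses proposed proofs that its positivity is undecidable~\cite{Qcap}. The latter would make simulation undecidable with the identity as the target and a specially built resource channel as the instance. In Theorem~\ref{thm:main}, the resource is one fixed channel whose capacity is known. The target's capacity plays no role either. Antidegradability is decidable and is necessary for \(e_t(\cM)=0\), so the theorem remains true for antidegradable targets.

\vspace{\baselineskip}
\noindent\textit{Basic properties of simulation}. Qubit carriers suffice. To see this, we use a single-excitation code, as in Refs.~\cite{Faist,AS}. Take \(d\) blocks of \(\ell\) qubits and encode the \(i\)th basis state of \(\mathbb C^d\) as one excitation spread uniformly over block \(i\). Suppose that \(m_i\) qubits of block \(i\) survive, and let \(m=\min_i m_i\). If \(m>0\), let \(\ket{w_i}\) be the state of the survivors with one excitation spread uniformly over those in block \(i\). The contraction \(\sum_i\sqrt{m/m_i}\,|i\rangle\!\langle w_i|\) returns the input with probability \(m/\ell\), whose mean tends to \(p\) as \(\ell\to\infty\). Thus \(e_t\) is unchanged if we only allow qubits. Moreover, the qubit channel \(\cE_t\) exactly simulates \(\cE_{t'}\) in every dimension when \(t'>t\).

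Next, we show how to round a simulable channel to an exactly simulable one. With unrestricted carrier dimension, the exactly simulable channels form a convex set. As in Ref.~\cite{Alhejji}, the encoder picks a code at random and writes its choice on every carrier. If nothing survives, the decoder makes its own random choice. This convex set contains \(t\Delta+p\,\mathcal K\) for every channel \(\mathcal K\), where \(\Delta\) is completely depolarizing. For \(0<\eta<1\), call a channel \(\cM'\) an \emph{\(\eta\)-rounding} of \(\cM\) at \(t\) if
\begin{align}\label{eq:round}
\cM'-(1-\eta)\cM-\eta t\Delta
\end{align}
has a positive definite Choi matrix. The map in Eq.~\eqref{eq:round} is then \(\eta p\) times a channel, so \(\|\cM'-\cM\|_\diamond\le2\eta\). If \(e_t(\cM)=0\), we can replace \(\cM\) by a nearby exactly simulable channel and keep positivity. By convexity, \(\cM'\) is then exactly simulable. The \(\eta\)-roundings form a neighborhood of \((1-\eta)\cM+\eta\Delta\). Hence a rational one can be found by search when \(\cM,t,\eta\) are algebraic.

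Finally, we may take an encoder to be an isometry \(V\) by giving its environment to one of the recipients. The encoder may also supply the ancilla needed to implement a decoder unitarily. The adjoint of the decoder is then a unital \(*\)-homomorphism \(\theta\). Suppose that the resulting channel is within \(\delta\) of a channel \(\mathcal K\) with Stinespring isometry \(V_{\mathcal K}\). For contractions \(O,O'\) on the output and input vectors \(\xi,\xi'\) such that \(OV_{\mathcal K}\xi=O'V_{\mathcal K}\xi'\), we have
\begin{align}\label{eq:transfer}
\|\theta(O)V\xi-\theta(O')V\xi'\|^2\leq\delta\,(\|\xi\|+\|\xi'\|)^2 .
\end{align}
Indeed, the left-hand side expands into four matrix elements of the adjoint channel, and the corresponding sum for \(\mathcal K\) is zero. If the decoder depends on a random surviving set, Eq.~\eqref{eq:transfer} holds in expectation.

\vspace{\baselineskip}
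\noindent\textit{From many carriers to two parties}. Let \(\cN=(\cN_1,\dots,\cN_4)\) be four channels with a common input. A \emph{split} consists of a channel \(\mathcal W\) from this input to a bipartite system \(AB\), channels \(\cR_1,\cR_2\) acting on \(A\), and channels \(\cR_3,\cR_4\) acting on \(B\). Let \(\delta(\cN)\) be the infimum over splits of \(\max_i\|\cR_i\mathcal W-\cN_i\|_\diamond\), where the party not used by \(\cR_i\) is traced out. The channels \(\cR_1\) and \(\cR_2\) need not be jointly implementable, and likewise for \(\cR_3\) and \(\cR_4\).

We combine \(\cN\) into one channel \(\cM_{t,\cN}\) whose input has four additional qubits, called \emph{markers}. Each marker is erased independently with probability \(t\). The set \(J\) of surviving markers determines what happens to the rest of the input:
\begin{align}\label{eq:marked}
\cM_{t,\cN}:=\bigoplus_{J\subseteq[4]}p^{|J|}t^{4-|J|}\;\tr_{J^c}\otimes\,\cN^{J}.
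\end{align}
Here \([4]=\{1,2,3,4\}\). For \(J=\{1\}\), \(\{1,2\}\), \(\{3\}\), \(\{3,4\}\), the channel \(\cN^J\) is \(\cN_1,\cN_2,\cN_3,\cN_4\), respectively. For every other \(J\), it is the trace.

\begin{theorem}\label{thm:split}
For \(1/2<t<1\) and all \(\cN\), of any dimensions,
\begin{align}
e_t(\cM_{t,\cN})\leq\delta(\cN)\leq C_t\,e_t(\cM_{t,\cN})^c .
\end{align}
\end{theorem}

For the first inequality, use four carriers. Put marker \(j\) in carrier \(j\), put \(A\) in carrier~1, and put \(B\) in carrier~3.

The second inequality says that whenever arbitrarily many carriers suffice, so does a code of this form. Its proof is in the Supplemental Material, and the idea is as follows. Divide the carriers between two parties by fair coin flips. Because \(p<1/2\), either party can imitate the receiver by discarding carriers at random. Each marker is recovered with nearly the largest probability that no-cloning allows. We show that this forces the markers to behave like four classical particles placed independently at the two parties. With probability about \(1/16\), markers 1 and 2 are with the first party and the others are with the second. On this event, the first party sees each of the patterns \(\{1\}\) and \(\{1,2\}\) with a positive probability that hardly depends on its state. It can therefore implement either conditional decoder at will.

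\vspace{\baselineskip}
\noindent\textit{Bell correlations as splitting problems}. Fix a no-signaling correlation \(P\). Let \(X\) have an orthonormal basis \(\ket x\). Let \(L=\bigoplus_yL_y\), where \(L_y\) has an orthonormal basis \(\ket{y,b}\) indexed by the answers with \(P(b|y)>0\). Define
\begin{gather}
\ket{\bar y}:=\sum_b\sqrt{P(b|y)}\ket{y,b},\qquad
\Lambda:=\one-\sum_y\dyad{\bar y},\notag\\
F:=\one-\Lambda+\Lambda/\sqrt k .
\end{gather}
We define four channels on \(X\otimes L\). The channel \(\cN_1\) outputs \(X\). The channel \(\cN_3\) discards \(X\) and measures \(\{\one-\Lambda,\Lambda\}\) without reporting the outcome. In the first case it maps \(\ket{\bar y}\) coherently to \(\ket y\). In the second it measures \(y\) and outputs \(\ket y\). The channels \(\cN_2\) and \(\cN_4\) are measurements with respective effects
\begin{align}
E_a&:=\sum_{x,y,b}\frac{P(a,b|x,y)}{P(b|y)}\,\dyad x\otimes F\dyad{y,b}F,\notag\\
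E'_b&:=\sum_y\one\otimes F\dyad{y,b}F .
\end{align}
Each has one further outcome \(\perp\), with effect \(\one\otimes(\one-F^2)\). Set \(\cM_{t,P}:=\cM_{t,\cN}\). This channel simulates \(\cE_t\) through any one marker. By Theorem~\ref{thm:split}, Theorem~\ref{thm:bell} follows from two claims: \(P\in C_{qa}\) implies \(\delta(\cN)=0\), and
\begin{align}\label{eq:sound}
\dist(P,C_{qa})\leq11\sqrt{k\,\delta(\cN)} .
\end{align}

We start with the first claim. The four channels depend continuously on \(P\) as long as the support of \(P(b|y)\) is fixed. An approximating correlation can be given this support by relabeling the superfluous answers. We may therefore assume that \(P\) arises from projective measurements \(A^x_a,B^y_b\) on a unit vector \(\psi\in\cH_A\otimes\cH_B\).

Define \(\Gamma\ket{y,b}:=B^y_b\psi/\sqrt{P(b|y)}\). On each \(L_y\), the map \(\Gamma\) is an isometry that takes \(\ket{\bar y}\) to \(\psi\). Hence \(\Gamma^\dagger\Gamma\le k\one\), and the range of \(\Gamma\Lambda\) is orthogonal to \(\psi\). The overlaps between different \(y\) depend on the strategy and not only on \(P\). We cancel them by setting
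\begin{align}
\Theta\zeta:=\Gamma F\zeta+\ket{\perp}\otimes\big(\Lambda-\Lambda\Gamma^\dagger\Gamma\Lambda/k\big)^{1/2}\zeta ,
\end{align}
which lies in \((\cH_A\oplus\mathbb C\ket{\perp})\otimes(\cH_B\oplus L)\). Then
\begin{align}\label{eq:gram}
\Theta^\dagger\Theta=\sum_{y,y'}|\bar y\rangle\!\langle\bar y'|+\Lambda .
\end{align}
For \(\zeta\in L_y\), encode \(\ket x\otimes\zeta\) as \(\ket x\otimes\Theta\zeta\otimes\ket y\), giving \(\ket x\) to \(A\) and \(\ket y\) to \(B\). By Eq.~\eqref{eq:gram}, this is an isometry, and keeping only the last register gives \(\cN_3\). Keeping only the first gives \(\cN_1\). To obtain \(\cN_2\), party \(A\) reads \(x\) and measures \(A^x_a\), reporting \(\perp\) on the added summand. This has effects \(E_a\) because \(\langle B^y_b\psi,A^x_aB^y_{b'}\psi\rangle=\delta_{bb'}P(a,b|x,y)\). Party \(B\) obtains \(\cN_4\) in the same way. This proves the first claim.

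For Eq.~\eqref{eq:sound}, consider a split with error \(\delta\). We may assume that \(k\delta\le1\), that the encoder is an isometry \(W\), and that the adjoints of the decoders are \(*\)-homomorphisms \(\theta_i\). Label the questions by residues and set \(\Psi:=W\ket0\ket{\bar0}\). Let \(G_x\) and \(G'_y\) be the images under \(\theta_1\) and \(\theta_3\) of the cyclic shifts by \(x\) and \(y\). Let \(A_a\) and \(B_b\) be the projective measurements given by \(\theta_2\) and \(\theta_4\). In our strategy, the players share \(\Psi\), apply the unitaries \(G_x\) and \(G'_y\), and measure \(A_a\) and \(B_b\).

Fix \(x,y\) and put \(\xi:=\ket x\ket{\bar y}\). Two applications of Eq.~\eqref{eq:transfer} give
\begin{align}\label{eq:shift}
\|G_xG'_y\Psi-W\xi\|\leq4\sqrt\delta .
\end{align}
It remains to compare \(Q(a,b):=\|A_aB_bW\xi\|^2\) with \(P(a,b|x,y)\). Outcomes involving \(\perp\) have total probability at most \(2\delta\), because \(F\ket{\bar y}=\ket{\bar y}\). In the following sums, \(a,b\neq\perp\). Define \(\bar B:=\sum_bB_b\) and
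\begin{align}
\xi_b:=\sqrt{P(b|y)}\,\ket x\otimes F^{-1}\ket{y,b},
\end{align}
with \(\xi_b=0\) if \(P(b|y)=0\). For signs \(s_b\), apply Eq.~\eqref{eq:transfer} to \(\cN_4\) with \(O=\sum_bs_b\dyad b\), \(O'=\sum_b\dyad b\) and \(\xi'=\sum_bs_b\xi_b\). Since \(\|\xi'\|\le\sqrt k\), averaging over the signs yields
\begin{align}
\sum_b\|B_bW\xi-\bar BW\xi_b\|^2\leq4k\delta .
\end{align}
Let \(R(a,b):=\|A_aW\xi_b\|^2\). The projector \(\bar B\) commutes with \(A_a\), so \(\sqrt Q\le\sqrt R+r\) for a function \(r\geq0\) with \(\sum r^2\le4k\delta\). Therefore
\begin{align}
\sum(Q-R)_+\leq\sum2r\sqrt Q\leq4\sqrt{k\delta}.
\end{align}
Also \(\langle\xi_b,E_a\xi_b\rangle=P(a,b|x,y)\), so \(\sum|R-P|\le\delta\sum_b\|\xi_b\|^2\le k\delta\). Together with Eq.~\eqref{eq:shift}, these bounds place the strategy within \(4\sqrt\delta+2\delta+4\sqrt{k\delta}+k\delta\le11\sqrt{k\delta}\) of \(P\). Replacing \(\perp\) by a fixed answer does not increase the distance. This proves Eq.~\eqref{eq:sound} and Theorem~\ref{thm:bell}.

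\vspace{\baselineskip}
\noindent\textit{Proof of undecidability}. For Theorem~\ref{thm:main}(a), we use the following form of \(\mathrm{MIP}^*=\mathrm{RE}\), due to Natarajan and Zhang~\cite{NZ}; see also Ref.~\cite[Thm.~3.2]{MS}. There are a constant \(k\) and a computable map from Turing machines to two-player games with \(k\) questions per player. The largest winning probability over \(C_{qa}\) is \(1\) if the machine halts and at most \(1/2\) if it does not.

Given such a game, let \(\mathcal L\) be the polytope of classical correlations. It has full dimension within the no-signaling polytope~\cite{Pironio}. We can therefore compute a finite grid of rational no-signaling correlations that meets \(0.9P^*+0.1\mathcal L\) for every no-signaling \(P^*\). List the grid points that win with probability at least \(0.9\). If the machine halts, some listed point lies in the convex set \(C_{qa}\). Otherwise, every listed point \(P\) has distance at least \(0.4\) from \(C_{qa}\). In that case Eq.~\eqref{eq:robust} gives \(e_t(\cM_{t,P})\ge3\varepsilon_0\) for a rational \(\varepsilon_0\in(0,1)\) depending only on \(t\).

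Fix a rational \(t'\in(t,1)\) with \(8(t'-t)\le\varepsilon_0\). By Eq.~\eqref{eq:marked}, \(\|\cM_{t',P}-\cM_{t,P}\|_\diamond\le\varepsilon_0\). For each listed \(P\), compute a rational \((\varepsilon_0/2)\)-rounding \(\cM'_P\) of \(\cM_{t',P}\) at \(t'\). If the machine halts, some \(\cM'_P\) is exactly simulated by \(\cE_{t'}\), and hence by the qubit channel \(\cE_t\). If it does not halt, all of them satisfy \(e_t(\cM'_P)\ge\varepsilon_0\). An algorithm as in (a) would thus report the second case for the whole list precisely when the machine does not halt. This would make non-halting recursively enumerable, a contradiction.

For (b), we use the theorem of Fu, Miller and Slofstra~\cite{FMS}: there are fixed finite question and answer sets for which it is undecidable whether a correlation with algebraic entries lies in \(C_{qa}\). We can check whether such a \(P\) is no-signaling. If it is and \(t\) is rational, we can compute \(\cM_{t,P}\), which is algebraic and has bounded dimensions. By Theorem~\ref{thm:bell}, both questions in (b) have the answer ``yes'' exactly when \(P\in C_{qa}\). This completes the proof of Theorem~\ref{thm:main}.

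\vspace{\baselineskip}
\noindent\textit{Consequences}. Let \(1/2<t<1\). First, no computable function of the dimensions of an exactly simulable target bounds the number of qubit carriers needed to reach error \(\varepsilon_0/2\). The best error with a given number of qubits can be approximated by exhaustive search, so such a bound would contradict Theorem~\ref{thm:main}(a).

Second, Theorem~\ref{thm:main} also holds for the qubit amplitude damping channel with damping probability \(t\). Encoding into one excitation among \(d\) qubits turns \(d\) uses of that channel exactly into the \(d\)-dimensional \(\cE_t\). Conversely, if the excited state is spread uniformly over \(\ell\) erasable qubits and \(m\) survive, the result is amplitude damping with probability \(1-m/\ell\), which concentrates at \(t\). These encodings are also used in Ref.~\cite{AS}.

Third, consider the fractional extendibility of Ref.~\cite{AS}. A bipartite state is \((m-\ell,\ell)\)-extendible if its second system can be replaced by \(m\) systems, any \(\ell\) of which suffice to reproduce the state. For \(\ell=1\) this is a semidefinite condition. We claim that for some fixed \(m\) and \(\ell\) it is undecidable. With \(t'\) as above, choose \(m\) so that \(\ell=(1-t')m\) is an integer and the probability that fewer than \(\ell\) of \(m\) carriers survive \(\cE_t\) is below \(\varepsilon_0/2\). An extension of the Choi state of \(\cM'_P\) is the Choi state of an encoder, so its existence implies \(e_t(\cM'_P)<\varepsilon_0\). Conversely, an exact simulation by \(\cE_{t'}\) provides an extension~\cite[Lemmas~3 and 5--7]{AS}. Some \(\cM'_P\) therefore has an extendible Choi state exactly when the machine halts.

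\vspace{\baselineskip}
\noindent\textit{Concluding remarks}. The authors of Ref.~\cite{Alhejji} ask whether recovery after erasure obeys constraints beyond no-cloning. Their question concerns the recovery probabilities of one encoded system, and we do not address that case. For general targets and \(1/2<t<1\), Theorem~\ref{thm:main} shows that every valid, recursively enumerable family of checkable constraints is incomplete. This includes every computable hierarchy of semidefinite programs refining the Lov\'asz bound.

Our argument needs \(t>1/2\) strictly, and we have not optimized its constants. It gives an undecidable gap only between nearby erasure probabilities \(t\) and \(t'\). Does the gap persist for all \(1/2<t<t'<1\)? We also do not know the smallest \(D\) in Theorem~\ref{thm:main}(b). In particular, is simulability by \(\cE_t\) decidable for qubit targets?

\appendix

\section{Polynomial approximation lemma}\label{app}

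Let \(0<p<1/2\) and \(\kappa:=p/t<1\). Let \((S,T)\) be a random pair of disjoint subsets of \([n]\), where each element independently lies in \(S\), in \(T\), or in neither, with probabilities \(p\), \(p\), \(1-2p\). Put \(u_i:=1_{i\in S}-p\) and \(v_i:=1_{i\in T}-p\). These variables have mean zero, variance \(pt\) and covariance \(-p^2\).

The functions \(1,u_i,v_i\) are a basis for the functions of coordinate \(i\). Hence the monomials \(u^Av^B:=\prod_{i\in A}u_i\prod_{i\in B}v_i\) with \(A\cap B=\varnothing\) are a basis for the functions of \((S,T)\). We allow coefficients in a Hilbert space and use the \(L^2\) norm. Let \(\cX\) be the span of the monomials with \(|A|\le1\), and \(\cY\) the span of those with \(|B|\le r\). Their intersection is spanned by the monomials that satisfy both conditions.

\begin{lemma}\label{lem:degree}
There is a constant \(C\), depending only on \(p\) and \(r\), such that every function \(h(S,T)\) satisfies
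\begin{align*}
\dist(h,\cX\cap\cY)^2\leq C\big(\dist(h,\cX)^2+\dist(h,\cY)^2\big).
\end{align*}
\end{lemma}

\begin{proof}
In terms of orthogonal projectors, the claim is
\begin{align}\label{eq:angle}
\one-P_{\cX\cap\cY}\leq C\,(2\cdot\one-P_\cX-P_\cY).
\end{align}
This survives tensoring with an identity, so we may use scalar coefficients. Monomials with different supports \(A\cup B\) are orthogonal, and all three subspaces decompose by support. A support of size \(s\) gives a block isomorphic to \(\operatorname{span}\{u_1,v_1\}^{\otimes s}\). On this block, the right-hand side of Eq.~\eqref{eq:angle} is positive semidefinite with kernel \(\cX\cap\cY\), so some constant depending on \(p,r,s\) works.

It remains to find one constant for all large \(s\). Let \(\hat u,\hat v\) be the normalizations of \(u_1,v_1\), so that \(|\langle\hat u,\hat v\rangle|=\kappa\). In the block, \(\cX\) has an orthonormal basis of \(s+1\) product vectors, each with at least \(s-1\) factors \(\hat v\). Likewise, \(\cY\) has an orthonormal basis of at most \((s+1)^r\) product vectors, each with at least \(s-r\) factors \(\hat u\). Therefore
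\begin{align}
\|P_\cX P_\cY\|\leq(s+1)^{(r+1)/2}\kappa^{\,s-r-1}.
\end{align}
For large \(s\) this is at most \(1/2\). Then \(\|P_\cX+P_\cY\|\le1+\|P_\cX P_\cY\|\le3/2\), and \(C=2\) works.
\end{proof}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplemental Material: Proof of Theorem~\ref{thm:split}}

Let \(1/2<t<1\), and suppose that \(e_t(\cM_{t,\cN})<\varepsilon\le1\). Our goal is to construct a split of \(\cN\) with error at most \(C_t\varepsilon^c\). This proves the theorem, since \(\delta(\cN)\le2\) always holds.

Choose a code with error less than \(\varepsilon\). It consists of an encoder and one decoder for each surviving set \(S\subseteq[n]\). We take the encoder to be an isometry \(V\). For each nonempty \(S\), we place the ancilla of its decoder in one of the carriers in \(S\). We also let the decoder for \(S=\varnothing\) output the one-dimensional block \(J=\varnothing\) of Eq.~\eqref{eq:marked}. This last change costs at most \(2t^n\), so the error stays below \(\varepsilon\) if we first add enough idle carriers. The adjoint of every decoder is now a unital \(*\)-homomorphism \(\theta_S\) from the block-diagonal output operators to the operators on the carriers in \(S\). Let \(\pi_j\) project onto the blocks with \(j\in J\), and define the \emph{herald} projectors
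\begin{align}
H^j_S:=\theta_S(\pi_j),\qquad j\in[4].
\end{align}
For fixed \(S\), they commute.

Fix a unit input vector, possibly entangled with a reference system, and let \(\phi\) be its image under \(V\). We work with vectors that depend on random sets. Their inner products and norms always include the expectation over these sets. For vectors or numbers, the symbol \(\approx\) means that the difference has norm at most \(C_t\varepsilon^c\). The constants may change from line to line, but they never depend on \(n\), on any dimension, on \(\phi\), or on the densities introduced below. The relation \(\approx\) is preserved by conditional expectations, by operators whose norms are bounded in terms of \(t\), and by square roots of nonnegative numbers. We take a bounded number of such steps.

Let \((S,T)\), \(u\), \(v\) and \(\kappa\) be as in App.~\ref{app}. A polynomial will mean a multilinear polynomial with vector coefficients, and \(|f|\) denotes the \(\ell^2\) norm of the coefficients of \(f\). Homogeneous polynomials of different degrees in centered variables are orthogonal. If \(f\) is homogeneous of degree \(s\), then
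\begin{align}\label{eq:spectral}
\|f(u)\|^2=(pt)^s|f|^2\qquad\text{and}\qquad\langle f(u),f(v)\rangle=(-p^2)^s|f|^2 .
\end{align}

We need two properties of the heralds. First, their joint distribution in the state \(\phi\), averaged over \(S\), is within \(\varepsilon\) of that of four independent bits with mean \(p\). Thus, for \(K\subseteq[4]\) and \(j\ne l\),
\begin{align}\label{eq:indep}
\Big\|\prod_{j\in K}(H^j_S-p)\,\phi\Big\|^2\approx(pt)^{|K|}\qquad\text{and}\qquad\big\langle(H^j_S-p)\phi,(H^l_S-p)\phi\big\rangle\approx0 .
\end{align}
Second, we have the approximate no-cloning constraint that also underlies Refs.~\cite{Alhejji,AS}:
\begin{align}\label{eq:noclone}
H^j_SH^j_T\,\phi\approx0 .
\end{align}
To prove it, let \(X,Z\) be the Pauli operators of marker \(j\). On the output, extend them by zero to the blocks with \(j\notin J\). Equation~\eqref{eq:transfer} gives \(\theta_S(X)V\xi\approx H^j_SVX\xi\) for every unit input \(\xi\), and similarly for \(Z\). Operators on \(S\) commute with operators on \(T\), so
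\begin{align}
H^j_SH^j_TVXZ\xi\approx\theta_S(X)\theta_T(Z)V\xi=\theta_T(Z)\theta_S(X)V\xi\approx H^j_SH^j_TVZX\xi .
\end{align}
Since \(XZ=-ZX\) is unitary, Eq.~\eqref{eq:noclone} follows.

The next lemma describes near-equality in the spectral bound on recovery probabilities. It is a vector-valued version of an argument used by Friedgut for intersecting families~\cite{Friedgut}.

\begin{lemma}\label{lem:linear}
There are homogeneous linear polynomials \(w^j\) with \((H^j_S-p)\phi\approx w^j(u)\). For \(j\ne l\), the inner product of the coefficient vectors of \(w^j\) and \(w^l\) is \(\approx0\).
\end{lemma}

\begin{proof}
Let \(f_s\) be the part of degree \(s\) of \(H^j_S\phi\), viewed as a polynomial in \(u\). Put \(q:=\|H^j_S\phi\|^2=\sum_s\|f_s\|^2\). Then \(q\approx p\). Also \(q=\langle\phi,f_0\rangle\), so \(\|f_0\|^2=q^2+\|f_0-q\phi\|^2\). Equations~\eqref{eq:spectral} and \eqref{eq:noclone} give \(\sum_s(-\kappa)^s\|f_s\|^2\approx0\). Adding \(\kappa q\) to both sides yields
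\begin{align}
(1+\kappa)\|f_0-q\phi\|^2+\sum_{s\geq2}\big(\kappa+(-\kappa)^s\big)\|f_s\|^2\approx\kappa q-(1+\kappa)q^2=\frac{q(p-q)}{t}\approx0 .
\end{align}
Each coefficient in the sum is at least \(\kappa-\kappa^3>0\). Hence \(H^j_S\phi\approx p\phi+f_1\), and we take \(w^j=f_1\). The last claim follows from Eq.~\eqref{eq:indep}.
\end{proof}

We now extend the heralds to larger sets. A random set \(U\) has \emph{density} \(\tau\) if it contains each carrier independently with probability \(\tau\). We only use \(p\le\tau\le1-p\), and we write \(z_i:=1_{i\in U}-\tau\). A \emph{thinning} \(S\subseteq U\) keeps each element independently with probability \(p/\tau\), so it has density \(p\). Independent thinnings of \(U\) and \(U^c\) have the distribution of \((S,T)\), and
\begin{align}\label{eq:thin}
\E[u_i\,|\,U]=\frac p\tau\,z_i,\qquad\E[v_i\,|\,U]=-\frac p{1-\tau}\,z_i .
\end{align}
Define
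\begin{align}
N^j_U:=\frac\tau p\,\E\big[H^j_S-p\,\big|\,U\big],
\end{align}
where the density is understood to be that of the set in the subscript. This operator is self-adjoint, acts on the carriers in \(U\), and has norm at most \(1/p\). At density \(p\), it equals \(H^j_S-p\).

By Lemma~\ref{lem:linear} and Eq.~\eqref{eq:thin}, \(N^j_U\phi\approx w^j(z)\). Complementing \(U\) changes the sign of \(z\), so
\begin{align}\label{eq:mirror}
N^j_U\,\phi\approx-N^j_{U^c}\,\phi .
\end{align}
Conditioning Eq.~\eqref{eq:noclone} on \(U\) gives \((N^j_U+\tau)(N^j_{U^c}+1-\tau)\phi\approx0\). With Eq.~\eqref{eq:mirror}, this becomes
\begin{align}\label{eq:square}
(N^j_U)^2\phi\approx\big((1-2\tau)N^j_U+\tau(1-\tau)\big)\phi ,
\end{align}
which is the relation satisfied by a centered bit of mean \(\tau\).

Equation~\eqref{eq:mirror} also gives a \emph{substitution rule}, familiar from self-testing arguments. If \(Z_U\) is a bounded operator on \(U\) with \(Z_U\phi\approx0\), then for bounded \(s\),
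\begin{align}
Z_UN^{j_1}_U\cdots N^{j_s}_U\,\phi\approx(-1)^sN^{j_s}_{U^c}\cdots N^{j_1}_{U^c}\,Z_U\,\phi\approx0 .
\end{align}
Thus a relation between operators on \(U\) that holds on \(\phi\) may be used anywhere inside a bounded product of the \(N^j_U\) applied to \(\phi\).

The following rigidity statement is the main step.

\begin{proposition}\label{prop:rigid}
For each \(K\subseteq[4]\), there is a homogeneous polynomial \(w^K\) of degree \(|K|\) such that, for every density \(\tau\in[p,1-p]\) and every order of the factors,
\begin{align}\label{eq:rigid}
\prod_{j\in K}N^j_U\;\phi\approx w^K(z).
\end{align}
\end{proposition}

\begin{proof}
We use induction on \(|K|\). The cases \(|K|\le1\) are established, with \(w^\varnothing=\phi\). Assume the claim for all sets of size at most \(r\), where \(1\le r\le3\). Let \(|K|=r\) and \(j\notin K\). Fix an order of \(K\), write \(Q_U:=\prod_{l\in K}N^l_U\), and define
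\begin{align}
h(S,T):=N^j_SQ_T\,\phi=Q_TN^j_S\,\phi .
\end{align}

We first show that \(h\) has low degree. We have \(h\approx Q_T\,w^j(u)\) and \(h\approx N^j_S\,w^K(v)\). The operator \(Q_T\) is a function of \(v\) alone, and \(N^j_S\) is a function of \(u\) alone. Rewriting a product \(u_iv_i\) in the basis \(1,u_i,v_i\) increases neither the number of \(u\)'s nor the number of \(v\)'s in a monomial. Hence the two approximations lie in \(\cX\) and \(\cY\), respectively. By Lemma~\ref{lem:degree},
\begin{align}\label{eq:expand}
h\approx\sum_{s=0}^r\big(a_s(u;v)+b_s(v)\big),\qquad
a_s(u;v)=\sum_{|B|=s,\;i\notin B}u_iv^B\,a_{i,B},\qquad b_s(v)=\sum_{|B|=s}v^B\,b_B .
\end{align}

Next, we compute a family of norms in two ways. Let \(I,I'\) be disjoint random sets of densities \(\sigma,\tau\in[p,1/2]\), with independent choices for different carriers. Let \(S,T\) be independent thinnings of \(I,I'\). By the induction hypothesis,
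\begin{align}
\E[h\,|\,I,I']\approx\frac p\sigma\Big(\frac p\tau\Big)^rN^j_IQ_{I'}\phi,\qquad\text{and}\qquad
\|N^j_IQ_{I'}\phi\|^2=\big\langle(N^j_I)^2\phi,\;Q_{I'}^\dagger Q_{I'}\phi\big\rangle .
\end{align}
If \(r\ge2\), the induction hypothesis shows that the factors of \(Q_{I'}\) approximately commute on \(\phi\). For every \(r\), the substitution rule and Eq.~\eqref{eq:square} therefore give
\begin{align}
Q_{I'}^\dagger Q_{I'}\phi\approx\prod_{l\in K}\big((1-2\tau)N^l_{I'}+\tau(1-\tau)\big)\phi .
\end{align}
Expand this product with Eq.~\eqref{eq:rigid}. Its constant part is \((\tau(1-\tau))^r\phi\), and its linear part is a combination of the \(w^l\) with \(l\in K\). On the other side, \((N^j_I)^2\phi\) is approximately \(\sigma(1-\sigma)\phi\) plus a multiple of \(w^j\). By the last claim of Lemma~\ref{lem:linear}, only the constant parts contribute to the inner product. We conclude that
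\begin{align}\label{eq:normpoly}
\big\|\E[h\,|\,I,I']\big\|^2\approx\alpha\beta^r,\qquad\text{where}\quad\alpha:=\frac{p^2(1-\sigma)}{\sigma},\quad\beta:=\frac{p^2(1-\tau)}{\tau}.
\end{align}

Now compute the same norm from Eq.~\eqref{eq:expand}. Conditioning replaces \(u_i\) and \(v_i\) by centered variables with variances \(\alpha\) and \(\beta\) and covariance \(-p^2\). The squared norm of the resulting expression is a polynomial in \((\alpha,\beta)\) of bounded degree. A factor \(\alpha\) arises only when a monomial \(u_iv^B\) is paired with itself. Hence the coefficient of \(\alpha\beta^s\) is \(|a_s|^2\). The pair \((\alpha,\beta)\) ranges over the square \([p^2,pt]^2\), which has nonempty interior because \(p<t\). We may therefore compare coefficients with Eq.~\eqref{eq:normpoly}. This gives \(|a_s|\approx0\) for \(s<r\).

Since \(\|a_s(u;v)\|\le\sqrt{s+1}\,|a_s|\), we may delete these terms from Eq.~\eqref{eq:expand} and repeat the computation. The monomials of \(a_r\) have supports of size \(r+1\), so they are orthogonal to every \(b_s\). Two distinct monomials of \(a_r\) with the same support have inner product \(p^4\beta^{r-1}\). The squared norm is thus
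\begin{align}
\alpha\beta^r|a_r|^2+\gamma\,\beta^{r-1}+\sum_{s=0}^r\beta^s|b_s|^2
\end{align}
for a real number \(\gamma\) independent of \(\alpha\) and \(\beta\). Comparing coefficients again gives \(|b_s|\approx0\) for \(s\neq r-1\). We have shown that
\begin{align}\label{eq:two}
h\approx a_r(u;v)+b_{r-1}(v).
\end{align}

Let \(U\) now have any density \(\tau\in[p,1-p]\), and let \(S,T\) be independent thinnings of \(U,U^c\). By Eq.~\eqref{eq:thin} and the induction hypothesis,
\begin{align}
\E[h\,|\,U]\approx\frac p\tau\Big(\frac{-p}{1-\tau}\Big)^rN^j_UQ_U\phi .
\end{align}
Define \(w(z):=a_r(z;z)\), which is homogeneous of degree \(r+1\). Conditioning Eq.~\eqref{eq:two} on \(U\) gives
\begin{align}\label{eq:almost}
N^j_UQ_U\phi\approx w(z)-\frac{\tau(1-\tau)}{p^2}\,b_{r-1}(z).
\end{align}

It remains to remove \(b_{r-1}\). Put \(e:=-b_{r-1}/\kappa\). At \(\tau=p\), Eq.~\eqref{eq:almost} reads \(N^j_SQ_S\phi\approx w(u)+e(u)\). Taking norms and using Eqs.~\eqref{eq:spectral} and \eqref{eq:indep}, we obtain
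\begin{align}\label{eq:e1}
|e|^2\approx(pt)^2\big(1-|w|^2\big).
\end{align}
The same two equations give \(|w^K|\approx1\). Consider \(g(S):=H^j_SQ_S\phi\approx w(u)+p\,w^K(u)+e(u)\). By Eq.~\eqref{eq:noclone}, \(\langle g(S),g(T)\rangle=\langle\phi,Q_SQ_TH^j_SH^j_T\phi\rangle\approx0\). Evaluating this inner product with Eq.~\eqref{eq:spectral} and dividing by \((-p^2)^{r-1}\) gives
\begin{align}\label{eq:e2}
|e|^2\approx p^4\big(1-|w|^2\big).
\end{align}
Because \(p\ne t\), Eqs.~\eqref{eq:e1} and \eqref{eq:e2} force \(|e|\approx0\). Equation~\eqref{eq:almost} now proves Eq.~\eqref{eq:rigid} for \(K\cup\{j\}\) in the chosen order. At density \(p\) the factors commute exactly, so the polynomials obtained from different orders approximately agree. Any one of them can serve as \(w^{K\cup\{j\}}\).
\end{proof}

We next express the proposition as a comparison with four classical particles. From here on, \(U\) has density \(1/2\) and \(S\) is its thinning. Let \(J\subseteq J'\subseteq[4]\) be distributed as \(S\subseteq U\) would be for four carriers. For a real function \(f\) on subsets of \([4]\), expand \(f(J')\) as a multilinear polynomial in the variables \(1_{j\in J'}-1/2\). Define \(f[U]\) by substituting the \(N^j_U\) for these variables, in increasing order of \(j\). Define \(f[U^c]\) in the same way. Define \(f[S]\) using \(1_{j\in J}-p\) and \(N^j_S\), so that \(f[S]\) is simply \(f\) evaluated on the commuting heralds.

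By Proposition~\ref{prop:rigid}, Eq.~\eqref{eq:square} and the substitution rule, the \(N^j_U\) obey the relations of commuting centered bits. Hence
\begin{align}\label{eq:calculus}
f[U]\,g[U]\,\phi\approx f[U]^\dagger g[U]\,\phi\approx(fg)[U]\,\phi\qquad\text{and}\qquad f[U]\,\phi\approx\tilde f[U^c]\,\phi,
\end{align}
where \(\tilde f(J'):=f([4]\setminus J')\). The last relation uses \(w^K(-z)=(-1)^{|K|}w^K(z)\).

We also have \(\E[u_i|U]=2p\,z_i\) and \(\E[z_i|S]=u_i/(2t)\). The two conditional expectations therefore multiply a homogeneous polynomial of degree \(s\) by \((2p)^s\) and \((2t)^{-s}\), whether there are \(n\) coordinates or four. By Proposition~\ref{prop:rigid},
\begin{align}
\E\big[f[S]\,\phi\,\big|\,U\big]&\approx f^{\uparrow}[U]\,\phi,&&\text{where}\quad f^{\uparrow}(J'):=\E[f(J)\,|\,J'],\label{eq:up}\\
\E\big[f[U]\,\phi\,\big|\,S\big]&\approx f^{\downarrow}[S]\,\phi,&&\text{where}\quad f^{\downarrow}(J):=\E[f(J')\,|\,J].\label{eq:down}
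\end{align}

We can now construct the split. Let \(\chi_{J}\) be the function equal to one at the set \(J\) and zero at all other sets. Put
\begin{align}
\Pi:=\chi_{\{1,2\}}[U],\qquad\Pi':=\chi_{\{3,4\}}[U^c],\qquad\Omega:=\Pi\phi .
\end{align}
Equation~\eqref{eq:calculus} gives
\begin{align}\label{eq:omega}
\Omega\approx\Pi'\phi\approx\Pi'^\dagger\Pi'\phi\qquad\text{and}\qquad\|\Omega\|^2\approx\langle\phi,\Omega\rangle\approx\frac1{16}.
\end{align}
In the last step, only the constant term of \(\chi_{\{1,2\}}\) contributes, by Eq.~\eqref{eq:rigid}.

Let \(\cH_U\) be the space of the carriers in \(U\). Give the two parties the spaces
\begin{align}
\cH_A:=\bigoplus_{U\subseteq[n]}\cH_U\qquad\text{and}\qquad\cH_B:=\bigoplus_{U\subseteq[n]}\cH_{U^c}.
\end{align}
Identify a random vector \(\zeta(U)\) with \(2^{-n/2}\sum_U\zeta(U)\), where \(\zeta(U)\) is placed in the product of the two summands labeled \(U\). This preserves inner products. A family of operators on \(U\) becomes a block-diagonal operator on \(\cH_A\), and a family of operators on \(U^c\) becomes one on \(\cH_B\).

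For an input \(\xi\) of \(\cN\), prepare the markers in \(\ket{0000}\) and define
\begin{align}
W\xi:=4\,\Pi\,V(\ket{0000}\otimes\xi).
\end{align}
The polynomials \(w^K\) depend on the input, but \(\Pi\) does not, so \(W\) is linear. Equation~\eqref{eq:omega} holds for every unit input, so \(W^\dagger W\approx\one\) in operator norm. We may assume that this error is below \(1/2\), since otherwise the desired bound is trivial. The polar part \(W_0\) of \(W\) is then an isometry with \(W_0\approx W\). It is the encoder of our split.

To construct the decoders on \(A\), fix \(J_0=\{1\}\) or \(J_0=\{1,2\}\). Let
\begin{align}
\lambda:=\Pr\big(J=J_0\,\big|\,J'=\{1,2\}\big)\qquad\text{and}\qquad\mu:=\Pr(J=J_0).
\end{align}
The number \(\lambda\) is \(2p(1-2p)\) or \(4p^2\), so it is positive. For an operator \(O\) on the output of \(\cN^{J_0}\), let \(\hat O\) act as \(\one\otimes O\) on block \(J_0\) of Eq.~\eqref{eq:marked} and as zero on the other blocks. Define a completely positive map into the operators on \(\cH_A\) by
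\begin{align}
\Phi(O):=\E\big[\theta_S(\hat O)\,\big|\,U\big],\qquad\text{and put}\quad Y:=\Phi(\one).
\end{align}
Then \(0\le Y\le\one\). Take \(\phi=V(\ket{0000}\otimes\xi)\), where the unit vector \(\xi\) may include a reference system. Equation~\eqref{eq:up} gives \(Y\phi\approx\chi_{J_0}^{\uparrow}[U]\phi\). By the substitution rule and Eq.~\eqref{eq:calculus},
\begin{align}\label{eq:eigen}
Y\Omega\approx\chi_{J_0}^{\uparrow}[U]\,\Pi\phi\approx\lambda\,\Omega .
\end{align}

Let \(O\) be any contraction on the output of \(\cN^{J_0}\) together with the reference system, and extend all maps by the identity on the reference. Then
\begin{align}
\langle\Omega,\Phi(O)\,\Omega\rangle
&\approx\big\langle\phi,\Phi(O)\,\Pi'^\dagger\Pi'\phi\big\rangle\label{eq:f1}\\
&\approx\big\langle\phi,\theta_S(\hat O)\,\E[\Omega\,|\,S]\big\rangle\label{eq:f2}\\
&\approx\frac{\lambda}{16\mu}\,\big\langle\phi,\theta_S(\hat O)\,\phi\big\rangle\label{eq:f3}\\
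&\approx\frac{\lambda}{16}\,\big\langle\xi,(\cN^{J_0})^*(O)\,\xi\big\rangle .\label{eq:f4}
\end{align}
In line~\eqref{eq:f1}, we replaced \(\Omega\) by \(\Pi'\phi\) and used that \(\Pi'\) acts on \(B\). Line~\eqref{eq:f2} uses Eq.~\eqref{eq:omega} and the definition of \(\Phi\), and takes the expectation over \(U\) before that over \(S\). Line~\eqref{eq:f3} follows from Eq.~\eqref{eq:down}, because \(\hat O\) is supported on block \(J_0\) and Bayes' rule gives \(\chi^{\downarrow}_{\{1,2\}}(J_0)=\lambda/(16\mu)\). Line~\eqref{eq:f4} holds because the code is within \(\varepsilon\) of \(\cM_{t,\cN}\).

Finally, we normalize \(\Phi\). Let \(G:=\max(Y,\lambda)^{-1/2}\), defined by functional calculus. Then \(GYG\le\one\) and \(\|G\|\le\lambda^{-1/2}\). The function defining \(G\) is Lipschitz, so Eq.~\eqref{eq:eigen} and the spectral theorem give \(G\Omega\approx\lambda^{-1/2}\Omega\) and \((\one-GYG)\Omega\approx0\). For any fixed output state \(\omega\), the formula
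\begin{align}
\cR^*(O):=G\,\Phi(O)\,G+\tr(\omega O)\,(\one-GYG)
\end{align}
defines a unital completely positive map, and hence a channel \(\cR\) on \(A\). This channel does not depend on \(\xi\). Since \(W_0\xi\approx4\Omega\), Eq.~\eqref{eq:f4} yields
\begin{align}
\big\langle W_0\xi,\cR^*(O)\,W_0\xi\big\rangle\approx\frac{16}{\lambda}\,\langle\Omega,\Phi(O)\,\Omega\rangle\approx\big\langle\xi,(\cN^{J_0})^*(O)\,\xi\big\rangle .
\end{align}
The estimate is uniform in the unit vector \(\xi\), the reference system and the contraction \(O\), so it is an estimate in diamond norm.

The two choices of \(J_0\) give \(\cR_1\) and \(\cR_2\). Exchanging \(U\) with \(U^c\), \(\Pi\) with \(\Pi'\), and markers \(1,2\) with markers \(3,4\) gives \(\cR_3\) and \(\cR_4\) on \(B\). These work with the same encoder \(W_0\), because \(\Pi\phi\approx\Pi'\phi\). It follows that \(\delta(\cN)\le C_t\varepsilon^c\), which completes the proof of Theorem~\ref{thm:split}.

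\end{document}
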